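# A convolution theorem for the relative entropy error in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centered relative entropy error of Barron's histogram with $m$ cells is known to be asymptotically normal on the scale $\sqrt{m/2}/n$. We prove that this normal law is asymptotically a convolution factor of the law of the error of every consistent estimate whose error is $o(m^2/n)$. This holds when $m\to\infty$ and $m/n\to0$, for most densities of the histogram model with respect to a Dirichlet law. The threshold $m^2/n$ is sharp. We also show that every rate optimal estimate of a density on $[0,1]$ with bounded Fisher information has, for some density, an error fluctuating on the scale $n^{-5/6}$ at least.

## I Introduction

The error of a density estimate is a random variable. For its mean there are lower bounds valid for all estimates, whereas its spread has mostly been studied one estimate at a time. For the relative entropy $D(f,g)=\int f\ln(f/g)$, Berlinet, Györfi and van der Meulen (1997) considered Barron's modified histogram $f_n$. It is built on $m=1/h_n$ cells of equal probability under a reference law $\nu$ with density $g$. Assuming $h_n\to0$, $nh_n\to\infty$, $D(f,g)<\infty$ and a condition on the boundary of the support, they obtained

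$$n\sqrt{2h_n}\,[D(f,f_n)-ED(f,f_n)]\xrightarrow{\mathcal D}\mathcal N(0,\nu\{f>0\}).\tag{1}$$

In particular, the left side exceeds $\epsilon$ in absolute value with limiting probability at most $2\Phi(-\epsilon)$, where $\Phi$ is the standard normal distribution function. For smooth univariate densities and $m=n^{1/3}$, they noted that the expected error is $O(n^{-2/3})$ and the random part is of order $n^{-5/6}$.

We ask whether another estimate can have a smaller random part. Some accuracy must be required, since an estimate that ignores the data has no random part at all. The main difficulty is the centering, which is an unknown and possibly very irregular function of $f$.

We work first with densities for which $f/g$ is constant on the cells, weighted by a Dirichlet law on the cell probabilities. Consider any consistent estimate with error $o(m^2/n)$. Theorem 1 states that, for most of these densities, the normalized error is asymptotically distributed as a standard normal variable plus an independent variable. The bound $2\Phi(-\epsilon)$ therefore cannot be lowered, for any $\epsilon$ and any centering. No regularity of the estimate is assumed, and it may be almost $m$ times less accurate than $f_n$.

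Theorem 2 shows that the result ends exactly there. If an expected error of larger order than $m^2/n$ is allowed, then for most densities the error can be made equal to a constant with probability tending to one.

Theorem 3 treats Sobolev classes of densities bounded above and below, in any dimension. It shows in particular that the order $n^{-5/6}$ cannot be improved, uniformly over the class, by any rate optimal estimate.

## II Relative entropy error of an arbitrary estimate

Let $A_{n1},\dots,A_{nm}$, $m\ge2$, be a partition of $\mathbb R^d$ with $\nu(A_{nj})=h_n=1/m$. For a probability vector $p$ with positive coordinates put

$$f_p=m\sum_{j=1}^m p_j1_{A_{nj}}\,g .$$

Let $N=(N_1,\dots,N_m)$ be the cell counts of an i.i.d. sample of size $n$. Barron's estimate is $f_n=f_{\tilde p}$ with $\tilde p_j=(N_j+1)/(n+m)$; see Barron, Györfi and van der Meulen (1992). We write $P_p,E_p$ when sampling from $f_p$. The inequalities $D(f_p,f_q)\le\ln\sum p_j^2/q_j$ and $E_p(N_j+1)^{-1}\le1/(np_j)$ give the known bound

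$$E_pD(f_p,f_n)\le m/n.\tag{2}$$

An *estimate* $f_n^*$ is any density depending measurably on the sample and possibly on an independent randomization, which we regard as part of the sample. It need not be a histogram. Put

$$q_j=\exp\Big(m\int_{A_{nj}}g\ln\frac{f_n^*}{mg}\Big),\qquad r_j=\ln\frac{p_j}{q_j}.$$

Jensen's inequality gives $\sum q_j\le1$. Hence

$$D(f_p,f_n^*)=\sum_jp_jr_j\ge\sum_jp_j\varphi(r_j),\qquad\varphi(r)=r-1+e^{-r}\ge\frac{\min(|r|,r^2)}{e}.\tag{3}$$

Let $\pi_n$ be the Dirichlet law with all $m$ parameters equal to $\alpha=\alpha_n\ge6$. Without a subscript, $P$ and $E$ refer to the joint law of $p\sim\pi_n$ and the data. With $u=(1/m,\dots,1/m)$ and $\chi^2=\sum(p_j-u_j)^2/p_j$, the Dirichlet moments give

$$ED(f_p,g)\le\frac1\alpha,\qquad E\chi^2=\frac{m-1}{m(\alpha-1)}\le\frac2\alpha.\tag{4}$$

Thus a fixed $\alpha$ describes a global problem, and $\alpha\to\infty$ a shrinking neighborhood of $g$. Put $V=N-np$, and let $\hat p_j=(N_j+\alpha)/(n+\alpha m)$ be the posterior mean. Then

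$$V=(n+\alpha m)(\hat p-p)+\alpha m(p-u).\tag{5}$$

Our basic tool is integration by parts in $p$, as in the van Trees inequality (Gill and Levit (1995)). Let $p$ be Dirichlet with parameters $\beta_j\ge6$. Let $U(p)$ be an affine vector field with $\sum U_j=0$, and $\partial_U$ the derivative along it. If $F$ is smooth and $F$ and its gradient are $O(\sum p_j^{-2})$, the divergence theorem on the simplex has no boundary term and gives

$$E\,\partial_UF=-E(F\,\delta U),\qquad\delta U=\operatorname{div}U+\sum_j(\beta_j-1)\frac{U_j}{p_j}.\tag{6}$$

Take $U=V$, whose divergence is $-n(m-1)$, and the posterior parameters $\beta_j=N_j+\alpha$. Then $\delta V$ equals

$$T=T_0+T_1,\qquad T_0=\sum_j\frac{N_j(N_j-1)}{p_j}-n(n-1),\qquad T_1=\alpha\sum_j\frac{V_j}{p_j}.$$

Under $P_p$, $T_0$ is the sum over ordered pairs of observations of the kernel $1_{\{i=j\}}/p_j-1$, evaluated at their cell indices. This kernel has zero conditional means and second moment $m-1$. So $T_0$ and $T_1$ are centered and uncorrelated, and

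$$E_pT_0^2=2n(n-1)(m-1),\qquad ET_1^2=n\alpha^2m^2E\chi^2\le2n\alpha m(m-1).\tag{7}$$

These facts already bound the variance of the error. We record the bound for comparison with Section III.

**Proposition 1** *For any estimate with $R=ED(f_p,f_n^*)<\infty$,*

$$E\,\mathrm{Var}_pD(f_p,f_n^*)\ge\frac{m-1}{2n(n+\alpha m)}\big(1-8\sqrt{\alpha R}\big)_+^2 .$$

**Proof.** Write $D=D(f_p,f_n^*)$. We may assume that $\alpha R\le1$ and that the left side is finite. Given $N$, the vector $\ln q$ is integrable and independent of $p$. By (6) and (5),

$$E\,\mathrm{Cov}_p(T,D)=-E\big(T\langle p,\ln q\rangle\big)=E\langle V,\ln q\rangle=\alpha mE\langle p-u,\ln p-r\rangle .$$

The logarithmic moments of the Dirichlet law give $\alpha mE\langle p-u,\ln p\rangle=m-1$. From $\ln x\le2(\sqrt x-1)$, $\sum\sqrt{p_jq_j}\le1$ and $\sum(\sqrt{p_j}-\sqrt{q_j})^2\le D$ we get

$$\langle p-u,r\rangle\le D+2\sum_j(u_j-p_j)\big(\sqrt{q_j/p_j}-1\big)\le D+2\chi\sqrt D .$$

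By (4), the mean covariance is at least $m-1-4m\sqrt{\alpha R}\ge(m-1)(1-8\sqrt{\alpha R})$. Now apply (7) and the Cauchy–Schwarz inequality. ∎

A variance bound does not show that a variable fluctuates, because the variance may come from rare events (see Chatterjee (2019)). Theorem 2 will show that this does happen here.

**Remark 1.** Besides (1), the closest earlier result known to us is that of Canonne, Sun and Suresh (2023). For the add-one estimate $\tilde p$ they bound the upper deviations from the mean by $\sqrt m/n$ up to logarithms. They also prove that its error has variance at least $m/(32n^2)$ when $p=u$ and $n\ge10m$. Both results concern this one estimate.

The lower bounds of Mourtada (2025) and of van der Hoeven, Olkhovskaia and van Erven (2025) cover general estimates, but concern upper quantiles of the uncentered error. Derumigny and Schmidt-Hieber (2023) bound the variance of an estimate, rather than of its error, in terms of its bias. The scale $\sqrt m/n$ also limits confidence balls (Li (1989)), where the error is compared with a function of the data rather than of the unknown parameter.

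Theorem 1 is modelled on the convolution theorem of Hájek (1970) and its almost everywhere version (van der Vaart (1998), Chapter 8). Those theorems concern the estimate itself, in fixed dimension.

## III A convolution theorem for the relative entropy

In this section we assume

$$m\to\infty,\qquad\alpha\ge6,\qquad\alpha m/n\to0,\tag{8}$$

and put $\gamma_n=\min(1/\alpha,\ m^2/n)$. For fixed $\alpha$, (8) is the condition $h_n\to0$, $nh_n\to\infty$ of (1). Define

$$W=n\sqrt{2h_n}\,[D(f_p,f_n)-E_pD(f_p,f_n)],\qquad\Delta=n\sqrt{2h_n}\,[D(f_p,f_n^*)-D(f_p,f_n)].$$

Up to a shift depending only on $p$, the normalized error of $f_n^*$ is $W+\Delta$.

**Theorem 1** *Assume (8), and let $f_n^*$ be any estimates such that $D(f_p,f_n^*)/\gamma_n\to0$ in $P$-probability. Then*

$$\int\sup_y\big|P_p\{W+\Delta\le y\}-E_p\Phi(y-\Delta)\big|\,\pi_n(dp)\longrightarrow0.\tag{9}$$

*Consequently there are numbers $\eta_n\to0$ and sets $\Pi_n$ with $\pi_n(\Pi_n)\to1$ such that, for all $p\in\Pi_n$, $c\in\mathbb R$ and $\epsilon\ge0$,*

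$$P_p\big\{n\sqrt{2h_n}\,|D(f_p,f_n^*)-c|>\epsilon\big\}\ge2\Phi(-\epsilon)-\eta_n.\tag{10}$$

**Theorem 2** *For all $n\ge1$, $m\ge2$ and $K\ge1$ there are a nonrandomized estimate $f_n^*$ and a function $c(p)$ such that*

$$ED(f_p,f_n^*)\le\frac{4Km^2}{n},\qquad P\{D(f_p,f_n^*)\ne c(p)\}\le\sqrt{8/K}.$$

**Corollary 1** *Assume (8) and let $R_n\ge2m/n$. Then (9) holds for all estimates with $ED(f_p,f_n^*)\le R_n$ if and only if $R_n/\gamma_n\to0$.*

**Remark 2.** The function $E_p\Phi(y-\Delta)$ is the distribution function of the convolution of $\mathcal N(0,1)$ with the law of $\Delta$. The latter laws need not be tight. By (2), Barron's estimate satisfies the hypothesis, and it has $\Delta=0$. So it attains (10) asymptotically for all $\epsilon$ at once.

If $\alpha$ is fixed and $m\ge\sqrt n$, the hypothesis is just consistency in probability. Exceptional densities must be allowed, since an estimate can return a given $f_p$ whenever the data are compatible with it.

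**Remark 3.** Suppose $\alpha m^2/n\to0$, and let $K\to\infty$ slowly in Theorem 2. The error then equals $c(p)$ with probability tending to one. Yet by Proposition 1 its average variance is at least $(1-o(1))m/(2n^2)$. So the variance bound does not detect the threshold $m^2/n$ and cannot imply (10). Theorem 2 concerns most $p$; we do not claim that the fluctuations can be removed for all $p$ simultaneously.

**Proof of Theorem 1.** The error is infinite when some $q_j=0$, so this event has probability tending to zero. Replacing $f_n^*$ by $f_n$ on it, we may assume all $q_j>0$. Put $\kappa=n\sqrt{2m}$ and $\tau=T/\kappa$. The proofs of the lemmas below are given in Section V. The first one lets us replace $W$ by $\tau$.

**Lemma 1** *With $\lambda_j=np_j$ and an absolute constant $C$,*

$$\mathrm{Var}_p\Big(nD(f_p,f_n)-\frac{T_0}{2n}\Big)\le C\sum_j(\lambda_j^{-1}+\lambda_j^{-3}).$$

*Under (8), $E(W-\tau)^2\to0$.*

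*Step 1: a second sample.* Given $p$, draw an independent copy of the sample, and mark with a prime everything computed from it. Let $\mathcal G$ be the σ-field of the two samples. Given $\mathcal G$, $p$ is Dirichlet with parameters $\beta_j=N_j+N_j'+\alpha$. Their sum is $B=2n+\alpha m$, and the mean is $\bar p=\beta/B$. From now on $\delta$ refers to this law, and derivatives are taken in $p$ with the data fixed. We have

$$\delta V=T+Q,\qquad Q=\sum_jV_jV_j'/p_j .$$

Put $b_j=\ln(\tilde p_j/q_j)$ and $a=b-b'$. The vector $a$ is $\mathcal G$-measurable, and

$$\Delta-\Delta'=(\kappa/m)\langle a,p\rangle$$

is linear in $p$. Let $H(x)=e^{-x^2/2}$ and $\phi_p(s,t)=E_pe^{is\tau+it\Delta}$, and define

$$F=e^{is\tau-is'\tau'}H(\Delta-\Delta'),\qquad\Psi(s,s')=EF=E\int\phi_p(s,t)\overline{\phi_p(s',t)}\,\Phi(dt).$$

Following Stein's (1972) approach to normal approximation, we shall prove that, uniformly for bounded $s,s'$,

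$$E(\tau F)=is\,EF+o(1).\tag{11}$$

*Step 2: a vector field.* We need a field that moves $\tau$ at constant speed and nearly fixes $\tau'$ and $\Delta-\Delta'$. We obtain it by removing from $V$ most of its component along $a$. Put

$$\bar a=\langle a,\bar p\rangle,\qquad v_j=\bar p_j(a_j-\bar a),\qquad\sigma^2=\langle a,v\rangle=\sum_j\bar p_j(a_j-\bar a)^2,\qquad\omega^2=\sigma^2+\frac mn,$$

$$\rho=\frac{\langle a,V\rangle}{\omega\sqrt{nm}},\qquad\zeta=\frac{\langle a,V\rangle}{\omega^2}=\frac{\rho\sqrt{nm}}{\omega},\qquad U=V-\zeta v .$$

Given $\mathcal G$, the field $U$ is affine in $p$ and its coordinates sum to zero. We need four more lemmas. Only the last uses the accuracy of $f_n^*$.

**Lemma 2** *Let $\alpha\ge6$ and $\ell=n/m\ge1$. For each fixed $r<\infty$ the variables $mp_j$, $m\bar p_j$, $\sqrt\alpha(mp_j-1)$, $V_j/\sqrt\ell$ and $V_j'/\sqrt\ell$ are bounded in $L_r$. The variables $1/(mp_j)$ and $1/(m\bar p_j)$ are bounded in $L_5$. The bounds do not depend on $n,m,\alpha$.*

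**Lemma 3** *Under (8), $\partial_V\tau/\kappa\to-1$ and $\partial_V\tau'/\kappa\to0$ in $L_1$. The variables $\partial_v\tau$, $\partial_v\tau'$ and $\delta v$, divided by $\omega\sqrt n$, are bounded in $L_2$.*

**Lemma 4** *Let $\alpha\ge6$. Let $z$ and $z'$ be vectors in $\mathbb R^m$ computed from the first and the second sample respectively, and put $S=\sum p_jz_j^2$, $S'=\sum p_jz_j'^2$. Then*

$$\langle z-z',V\rangle=\alpha m\langle z,p-u\rangle+\sqrt{(n+\alpha m)(S+S')}\;O_P(1).$$

**Lemma 5** *Under the conditions of Theorem 1, $\rho/(1+|\Delta-\Delta'|)\to0$ in $L_2$.*

*Step 3: proof of (11).* Apply (6) to $F$ and $U$ given $\mathcal G$. Since $\partial_v\zeta=-n\sigma^2/\omega^2$, the two sides involve

$$\partial_UF=(is\,\partial_U\tau-is'\partial_U\tau')F+e^{is\tau-is'\tau'}H'(\Delta-\Delta')\,\partial_U(\Delta-\Delta'),$$

$$\delta U=\kappa\tau+Q+n\sigma^2/\omega^2-\zeta\,\delta v .$$

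As $\langle a,U\rangle=\zeta(\omega^2-\sigma^2)=\zeta m/n$ and $\omega\ge\sqrt{m/n}$, we have

$$|\partial_U(\Delta-\Delta')|=\kappa|\zeta|/n\le\kappa|\rho|.$$

By Lemma 3, each of $\zeta\partial_v\tau$, $\zeta\partial_v\tau'$ and $\zeta\delta v$ is $\kappa\rho$ times a variable bounded in $L_2$. Both $H(x)$ and $H'(x)$ are $O(1/(1+|x|))$. By Lemma 5 and the Cauchy–Schwarz inequality, these four terms contribute $o(\kappa)$ to the expectations. So does $n\sigma^2/\omega^2\le n$. The first part of Lemma 3 now gives

$$-is\kappa\,EF=-\kappa E(\tau F)-E(QF)+o(\kappa).$$

The variable $Q$ is itself of order $\kappa$, but it is nearly orthogonal to $F$. Under $P_p$, the covariance matrix of $(V_j/\sqrt{p_j})$ is $n$ times an orthogonal projection. By Bessel's inequality, $\sum_j|E_p(V_j\xi)|^2/p_j\le n$ for every complex variable $\xi$ with $|\xi|\le1$. The two samples are independent given $p$, so

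$$|E_p(QF)|=\Big|\int\sum_j\frac1{p_j}E_p\big(V_je^{is\tau+it\Delta}\big)\overline{E_p\big(V_je^{is'\tau+it\Delta}\big)}\,\Phi(dt)\Big|\le n=o(\kappa).$$

This proves (11).

*Step 4: inversion.* Relation (11) says that $\partial_s\Psi=-s\Psi+o(1)$. Solving this equation and using $\Psi(s,s')=\overline{\Psi(s',s)}$, we get

$$\Psi(s,s')=e^{-(s^2+s'^2)/2}\Psi(0,0)+o(1).$$

Put $d_p(s,t)=\phi_p(s,t)-e^{-s^2/2}\phi_p(0,t)$. For every fixed $s$,

$$E\int|d_p(s,t)|^2\,\Phi(dt)=\Psi(s,s)-2e^{-s^2/2}\operatorname{Re}\Psi(s,0)+e^{-s^2}\Psi(0,0)\to0 .$$

The function $s\mapsto d_p(s,t)$ vanishes at $0$ and has Lipschitz constant at most $1+E_p|\tau|$, whose mean is bounded by (7). Using a finite grid of values of $s$, we obtain $E\int_{-\Lambda}^\Lambda|d_p(t,t)|\,dt\to0$ for every $\Lambda$. Since also $|d_p(t,t)/t|\le1+E_p|\tau|$, it follows that

$$E\int_{-\Lambda}^\Lambda|d_p(t,t)/t|\,dt\to0 .$$

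The distribution function $E_p\Phi(y-\Delta)$ has a density bounded by $1$. Esseen's smoothing inequality (Petrov (1975), Chapter V) therefore gives, with an absolute constant $C$,

$$\sup_y|P_p\{\tau+\Delta\le y\}-E_p\Phi(y-\Delta)|\le C\int_{-\Lambda}^\Lambda|d_p(t,t)/t|\,dt+\frac C\Lambda .$$

Hence (9) holds with $\tau$ in place of $W$. For any $x>0$, replacing $\tau$ by $W$ increases the supremum by at most $x+P_p\{|W-\tau|>x\}$. Lemma 1 then yields (9).

Finally, a law with a standard normal convolution factor gives mass at most $1-2\Phi(-\epsilon)$ to any interval of length $2\epsilon$. So (10) follows from (9) and Markov's inequality. ∎

**Proof of Theorem 2.** We use correlated sampling (Kleinberg and Tardos (2002)). Making an estimate insensitive to the sample by such rounding, at a cost quadratic in the dimension, is an idea from replicable estimation; see Bun et al. (2023) and Hopkins et al. (2024). We adapt it to the relative entropy.

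Put $\theta=1/(Km)$. For $x\in\mathbb R_+^m$ let $\Gamma_x$ be the product of the standard gamma laws with shapes $2+\theta x_j$. Take a Poisson process of points $(y,w,t)$ with unit intensity on $\mathbb R_+^m\times\mathbb R_+\times\mathbb R_+$. Among the points for which $w$ is below the density of $\Gamma_x$ at $y$, select the one with the smallest $t$, and call its first component $G(x)$. Then $G(x)$ has law $\Gamma_x$.

Two selections agree if the earliest point below the maximum of the two densities is also below their minimum. If the total variation distance is $\varepsilon$, this has probability $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. By Pinsker's inequality,

$$P\{G(x)\ne G(x')\}\le\sqrt{2D(\Gamma_x,\Gamma_{x'})}.\tag{12}$$

Let $q(x)=G(x)/\sum_jG_j(x)$, $f_n^*=f_{q(N)}$ and $c(p)=D(f_p,f_{q(np)})$. Given $N$, the vector $q(N)$ is Dirichlet, so

$$E\Big(\frac1{q_j(N)}\,\Big|\,N\Big)=\frac{2m+\theta n-1}{1+\theta N_j}\le\frac{2m+\theta n}{\theta(1+N_j)} .$$

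As in (2), this gives $E_pD(f_p,f_n^*)\le2m/(\theta n)=2Km^2/n$.

The relative entropy of the gamma law of shape $1+s$ with respect to that of shape $1+t$ is

$$\int_s^t(t-x)(\ln\Gamma)''(1+x)\,dx\le\int_s^t\frac{t-x}x\,dx\le\frac{(t-s)^2}s .$$

Taking $s=1+\theta np_j$ and $t=1+\theta N_j$, we get $E_pD(\Gamma_{np},\Gamma_N)\le m\theta=1/K$. By (12), $P\{D(f_p,f_n^*)\ne c(p)\}\le\sqrt{2/K}$.

Now condition on the Poisson process, and divide the conditional expected error and the conditional probability by these two bounds. The sum of the two ratios has mean at most $2$. Fixing a realization for which the sum is at most $2$ gives the required estimate. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. Conversely, suppose that $R_n\ge x\gamma_n$ along a subsequence, with $0<x\le1$. There is an estimate with expected error at most $128\gamma_n$ whose error equals a function of $p$ with probability at least $1/2$. Indeed, take $g$ if $\gamma_n=1/\alpha$, and otherwise use Theorem 2 with $K=32$.

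Use this estimate with probability $x/256$, and $f_n$ otherwise. By (2) the expected error is at most $R_n$. The law of the error under $P_p$ has an atom of average mass at least $x/512$. Since $E_p\Phi(y-\Delta)$ is continuous in $y$, (9) fails. ∎

## IV Smooth densities

The histogram model changes with $n$. We now turn to a fixed class. For an integer $k\ge1$, let $\mathcal F_k$ be the set of densities on $[0,1]^d$ with $1/2\le f\le2$ whose partial derivatives of order $k$ have squared $L_2$ norms summing to at most $1$.

**Theorem 3** *Let $R_n\to0$ and $M_n=R_n^{-d/(2k)}$ satisfy*

$$M_n/n\le R_n=o\big(\min\{M_n^2/n,\ \sqrt{M_n/n}\}\big).\tag{13}$$

*If $\sup_{f\in\mathcal F_k}E_fD(f,f_n^*)\le R_n$, then*

$$\lim_{x\downarrow0}\ \limsup_{n\to\infty}\ \inf_{f\in\mathcal F_k}\ \sup_{c\in\mathbb R}\ P_f\Big\{|D(f,f_n^*)-c|\le x\frac{\sqrt{M_n}}n\Big\}=0 .$$

**Remark 4.** Condition (13) holds for $R_n=Cn^{-2k/(2k+d)}$ with any $C\ge1$. The scale of the fluctuations is then $n^{-(4k+d)/(4k+2d)}$. For $k=d=1$, the condition reads $n^{-2/3}\le R_n=o(n^{-1/2})$ and the scale is $n^{-1}R_n^{-1/4}$. At the optimal rate this is $n^{-5/6}$.

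For $k=1$ and any $d$, Barron's estimate attains these orders throughout the range (13). Take $g$ uniform and $m\asymp M_n$ cubes, and let $p$ be the cell probabilities of $f$. Then $D(f,f_n)=D(f,f_p)+D(f_p,f_n)$. The first term is nonrandom, and is $O(m^{-2/d})$ by Poincaré's inequality. So the expected error is $O(R_n)$ by (2). By Lemma 1 and (7), the variance is $(1+o(1))m/(2n^2)$ uniformly over $\mathcal F_1$.

**Proof of Theorem 3.** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$. Let $C_\psi$ be the sum of the squared $L_2$ norms of its derivatives of order $k$. For a fixed $\eta\in(0,1)$ put

$$L=\lfloor(\eta/R_n)^{1/(2k)}\rfloor,\qquad m=L^d\sim\eta^{d/(2k)}M_n,\qquad\alpha=2C_\psi L^{2k}.$$

Then $\alpha R_n\le2C_\psi\eta$ and, by (13), $\alpha m\le2C_\psi n$. For large $n$ we have $\alpha\ge6$ and $m\le n$. Constants $C$ below depend only on $\psi$, $k$ and $d$.

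Let $\psi_j$ be $\psi$ moved by translation and dilation to the $j$-th cube of side $1/L$. The functions $g_j=m\psi_j+1-\sum_i\psi_i$ are densities on $[0,1]^d$. For $p\sim\pi_n$ put

$$f=\sum_jp_jg_j=1+\sum_j\theta_j\psi_j,\qquad\theta_j=mp_j-1 .$$

Writing $p$ as normalized independent gamma variables, we get $(\alpha/m)\sum\theta_j^2\to1$ in probability. Lemma 2 with $r>d/k$ gives $\max_j|\theta_j|\to0$ in probability. Hence $P\{f\in\mathcal F_k\}\to1$, and $D=D(f,f_n^*)$ is $O_P(R_n)$.

Generate two samples from $f$ by drawing labels $j$ from $p$ and then points from $g_j$. Regard the labels as part of the samples, and let $N,N'$ be their counts. The posterior laws of $p$ are those of Section III, so Lemmas 2 and 4 apply.

The expected error at the uniform density is finite, so $\ln f_n^*$ is almost surely integrable on $[0,1]^d$. Put $z_j=m\int\psi_j\ln f_n^*$. Then

$$\langle z,p-u\rangle=\int(f-1)\ln f_n^*=D(f,1)+D(1,f_n^*)-D.\tag{14}$$

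Let $D_j$ be the average of $f\varphi(\ln(f/f_n^*))$ over the $j$-th cube, so that $\sum D_j\le mD$. When $\max_j|\theta_j|\le1/2$, the bound on $\varphi$ in (3) gives $|z_j|\le C(|\theta_j|+\sqrt{D_j}+D_j)$. By (13),

$$\sum_jp_jz_j^2=O_P(1/\alpha+R_n+mR_n^2)=o_P(m^2/n).$$

With $a=z-z'$, Lemma 4 and (14) yield

$$\langle a,V\rangle\ge\alpha m\,[D(f,1)-D]+o_P(m).$$

Put $c_0=\frac1{16}\int\psi^2$. Since $D(f,1)\ge\frac14\int(f-1)^2$ when $f\le2$, we have $P\{\alpha D(f,1)\ge3c_0\}\to1$. Markov's inequality gives $P\{\alpha D>c_0\}\le C\eta+o(1)$. Therefore

$$P\{\langle a,V\rangle<c_0m\}\le C\eta+o(1).$$

Define $\sigma^2$ from $a$ and $\bar p$ as before. Then $\langle a,V\rangle^2\le\sigma^2\sum V_j^2/\bar p_j$, and the last sum has mean at most $Cnm$ by Lemma 2. Consequently

$$P\{\sigma^2<\eta m/n\}\le C\eta+o(1).$$

By (14), $D-D'$ equals $-\langle a,p\rangle$ plus a $\mathcal G$-measurable term. The Dirichlet posterior is log-concave. So, given $\mathcal G$, $D-D'$ has a log-concave law with variance $\sigma^2/(B+1)$, where $B\le Cn$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala (2007), Lemma 5.5). Thus

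$$P\{|D-D'|\le2x\sqrt{M_n}/n\}\le C\eta+Cx\,\eta^{-1/2-d/(4k)}+o(1).$$

Since $D$ and $D'$ are i.i.d. given $p$, the left side is at least $P\{f\in\mathcal F_k\}$ times the square of the infimum in the theorem. Let $n\to\infty$, then $x\to0$, then $\eta\to0$. ∎

## V Proofs of the lemmas

**Proof of Lemma 1.** Up to a constant depending on $p$, the variable in the statement is $\sum_j\xi_j(N_j)$, where

$$\xi_j(i)=2i-\lambda_j\ln(i+1)-\frac{i(i-1)}{2\lambda_j}.$$

Apply the Efron–Stein inequality, comparing this sum with the same sum after deletion of one observation. The variance is at most $\sum_j\lambda_jE[\xi_j(Y_j)-\xi_j(Y_j-1)]^2$, where $Y_j-1$ is binomial $(n-1,p_j)$. Dropping the index,

$$\xi(Y)-\xi(Y-1)=-\frac{(Y-\lambda)^2}{\lambda Y}+\frac1\lambda+\lambda\Big[\frac1Y-\ln\Big(1+\frac1Y\Big)\Big].$$

The last term lies between $0$ and $\lambda/(2Y^2)$. We have $E(Y-\lambda)^8\le C(1+\lambda)^4$ and

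$$EY^{-4}\le24\,E\frac1{Y(Y+1)(Y+2)(Y+3)}\le\frac{24}{\lambda^4}.$$

By the Cauchy–Schwarz inequality the increment has second moment at most $C(\lambda^{-2}+\lambda^{-4})$. This is the first claim.

Since $E\lambda_j^{-i}\le C(m/n)^i$ for $i\le3$, it follows that $E(W-T_0/\kappa)^2=O(m/n)$. By (7), $E(T_1/\kappa)^2\le\alpha m/n\to0$. ∎

**Proof of Lemma 2.** Write $mp_j=G_j/\bar G$, where the $G_j$ are independent gamma variables of shape $\alpha$ and $\bar G$ is their average. As $p$ is independent of $\bar G$, for $r\ge2$,

$$\|mp_j-1\|_r=\frac{\|G_j-\bar G\|_r}{\|\bar G\|_r}\le\frac{2\|G_j-\alpha\|_r}\alpha\le\frac{C_r}{\sqrt\alpha}.$$

Also

$$E(mp_j)^{-5}=\prod_{i=1}^5\frac{\alpha m-i}{m(\alpha-i)}\le\frac{6^5}{5!}.$$

The bounds for $\bar p_j=E(p_j\mid\mathcal G)$ follow by Jensen's inequality. Those for $V_j$ and $V_j'$ follow from $E_p|V_j|^r\le C_r(1+np_j)^{r/2}$. ∎

By Hölder's inequality, any fixed product of the variables in Lemma 2 with at most four reciprocal factors has bounded absolute mean. We use this repeatedly.

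**Proof of Lemma 3.** Differentiating $T$ along a field $U$ with $\sum U_j=0$ gives $\partial_UT=-n^2\langle U,w\rangle$, where

$$w_j=\frac{N_j(N_j+\alpha-1)}{\lambda_j^2}-1-\frac{\alpha-1}\ell=\frac{2V_j}{\lambda_j}+\varepsilon_j .$$

With $x_j=mp_j$ and $Z_j=V_j/\sqrt\ell$, the remainder satisfies

$$\sqrt\ell\,\varepsilon_j=\frac{\alpha-1}{\sqrt{\alpha\ell}}\cdot\frac{\sqrt\alpha(1-x_j)}{x_j}+\frac1{\sqrt\ell}\cdot\frac{Z_j^2}{x_j^2}+\frac{\alpha-1}\ell\cdot\frac{Z_j}{x_j^2}.$$

The three numerical coefficients tend to zero by (8). Lemma 2 gives, uniformly in $j$,

$$E|V_j\varepsilon_j|+E|V_j\varepsilon_j'|\to0,\qquad E\sum_j\bar p_jw_j^2=O(m/n).$$

Since $\kappa^2=2n^2m$, we obtain, up to terms tending to zero in $L_1$,

$$\frac{\partial_V\tau}\kappa=-\frac1{nm}\sum_j\frac{V_j^2}{p_j},\qquad\frac{\partial_V\tau'}\kappa=-\frac Q{nm}.$$

Now $\sum V_j^2/p_j=n(m-1)+T_0+T_1/\alpha$ and $E_pQ^2=n^2(m-1)$. Together with (7), this proves the two limits.

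Next, $|\partial_v\tau|\le(n^2/\kappa)\,\sigma(\sum\bar p_jw_j^2)^{1/2}$, which is $\sigma\sqrt n$ times a variable bounded in $L_2$. The same holds for $\tau'$. Finally, $v$ is constant given $\mathcal G$, and (6) with $F=\delta v$ gives

$$E\big((\delta v)^2\mid\mathcal G\big)=\sum_j(\beta_j-1)v_j^2E(p_j^{-2}\mid\mathcal G)=\sum_jv_j^2\frac{(B-1)(B-2)}{\beta_j-2}\le2B\sigma^2 .$$

Since $B=O(n)$ and $\sigma\le\omega$, the lemma follows. ∎

**Proof of Lemma 4.** Given $p$ and the second sample, $\langle z',V\rangle$ is centered with variance at most $nS'$.

For $\langle z,V\rangle$ we use (5). Given the first sample, $(n+\alpha m)\langle z,\hat p-p\rangle$ is centered with variance at most $(n+\alpha m)\hat S$, where $\hat S=\sum\hat p_jz_j^2$. It remains to compare $\hat S$ with $S$. For $z\ne0$, the Cauchy–Schwarz inequality gives

$$\frac{\hat S}S\le\sum_j\frac{\hat p_jz_j^2}{\hat S}\cdot\frac{\hat p_j}{p_j}.$$

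Given the first sample, $\hat p_j/p_j$ has mean at most $(N_j+\alpha)/(N_j+\alpha-1)\le2$. Hence $\hat S=S\cdot O_P(1)$. ∎

**Proof of Lemma 5.** Since $\sum V_j=0$,

$$\rho^2\le\frac1m\sum_jY_j,\qquad Y_j=\frac{V_j^2}{n\bar p_j},$$

and $EY_j^2=O(1)$ by Lemma 2. Thus $\rho$ is bounded in $L_4$, and it suffices to prove convergence in probability.

A small relative entropy does not prevent a few $b_j$ from being very large. So write $b=z+y$, where $z_j$ is the projection of $b_j$ on $[-1,1]$. We have $b_j=\ln(p_j/q_j)-\ln(p_j/\tilde p_j)$. Applying (3) to both estimates, and then (2) and $m/n=o(\gamma_n)$, we get

$$S=\sum_jp_jz_j^2\le2e\,[D(f_p,f_n^*)+D(f_p,f_n)]=o_P(\gamma_n).$$

The same holds for $S'$. By (4) and $\gamma_n\le1/\alpha$,

$$\alpha m|\langle z,p-u\rangle|\le\alpha m\chi\sqrt S=o_P(m).$$

Since $\gamma_n\le m^2/n$, Lemma 4 gives $\langle z-z',V\rangle=o_P(m)$. As $\omega\sqrt{nm}\ge m$, this part of $a$ contributes $o_P(1)$ to $\rho$.

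The vector $y-y'$ is supported by $J=\{j:|b_j|>1\text{ or }|b_j'|>1\}$. We have $\sum_{j\in J}p_j\le S+S'$, so

$$|J|^2\le(S+S')\sum_j1/p_j=o_P(m^2).$$

By the Cauchy–Schwarz inequality, $m^{-1}\sum_{j\in J}Y_j=o_P(1)$. The map $b_j\mapsto y_j$ is 1-Lipschitz, so $|y_j-y_j'|\le|a_j|$. Therefore

$$\frac{|\langle y-y',V\rangle|}{\omega\sqrt{nm}}\le\frac{(\sum_j\bar p_ja_j^2)^{1/2}}\omega\Big(\frac1m\sum_{j\in J}Y_j\Big)^{1/2}\le\Big(1+\frac{|\bar a|}\omega\Big)o_P(1).$$

Finally,

$$|\bar a|\le\frac m\kappa|\Delta-\Delta'|+|\langle a,p-\bar p\rangle| .$$

Here $m/\kappa\le\omega$, and the last term has conditional second moment $\sigma^2/(B+1)\le\omega^2$ given $\mathcal G$. Thus $|\bar a|/\omega\le|\Delta-\Delta'|+O_P(1)$, and $|\rho|\le(1+|\Delta-\Delta'|)\,o_P(1)$. ∎
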